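# Hardness of Approximation for Mining Process Models by Clustering Workflow Traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greco, Guzzo, Pontieri and Saccà proposed to explain a log by a union of workflow schemas with local constraints, one for each cluster of traces. They stated that the best union is NP-hard to find, and turned to a greedy approximation. We show how little an efficient approximation can guarantee.

Consider logs with $N$ traces over $n$ activities. The least number of schemas describing a log exactly cannot be approximated within any constant factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For some $c>0$, it cannot be approximated within $N^{c}$ unless NP has randomized algorithms with running time $s^{O(\log\log s)}$ on inputs of size $s$. Both bounds hold even if the output covers only a constant fraction of the log and admits $2^{n^{0.99}}$ unobserved sets of activities.

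If pseudorandom functions exist in $\mathrm{NC}^1$, the trivial solution with one schema per trace has the optimal exponent. There are logs, each the complete behavior of a *single* schema, on which every efficiently found union of $N^{1-\varepsilon}$ schemas either covers a vanishing fraction of the log or admits $2^{n^{\Omega(1)}}$ unobserved traces. The proof shows that local constraints can simulate branching programs without hidden or duplicate activities.

**Keywords:** Process Mining, Trace Clustering, Hardness of Approximation.

## 1 Introduction and Overview of the Results

A control flow graph mined from a varied log tends to allow many executions that never took place. Greco, Guzzo, Pontieri and Saccà [7, 8] proposed to split the log into clusters and to mine a schema for each. The result is called a *disjunctive workflow schema*. One cluster per trace always gives an exact description, so the goal is to be accurate with few clusters.

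As an illustration, consider orders that involve a buyer and a seller. Each party works under one of several contracts, and each contract prescribes the outcomes of a list of checks. Table 1 shows four orders, each recording the two parties and then their two lists. A schema can attach one list to each party, and so the clusters $\{s_1,s_3\}$ and $\{s_2,s_4\}$ each have an exact schema. Finding large clusters of this kind means choosing compatible contracts for many parties at once.

| | |
|---|---|
| $s_1$: `x y 00 01` | $s_3$: `x z 00 11` |
| $s_2$: `x y 11 10` | $s_4$: `x z 11 00` |

**Table 1.** Orders of a buyer `x` with two sellers `y` and `z`

The hardness statements of [7, 8] concern optimal solutions. They leave room for an efficient method that uses somewhat more clusters, drops some traces, and tolerates some unobserved behavior. The greedy algorithm of [7] has no proven ratio, and the lack of guarantees remains a concern in process discovery [18]. Related problems, such as covering linear orders by posets [9] and splitting labels for Petri net synthesis [17], are NP-complete. However, we know of no earlier bound on how well the number of schemas can be approximated. The bounds for learning automata [12, 14] concern labelled samples that leave most words unconstrained, whereas here a model is charged for everything it allows outside the log.

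In this paper we give lower bounds that hold with all three relaxations at once. The contributions are as follows:

- In Section 2, we recall the framework and fix a measure of unobserved behavior. We also observe that the soundness ratio of [7] can be made tiny by padding, which is why we count errors instead.
- In Section 3, we prove that one acyclic schema can simulate a branching program, in such a way that its traces show only the accepted inputs.
- In Section 4, we rule out every constant factor for the number of schemas unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and some polynomial factor unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(s^{O(\log\log s)})$. The proof applies to arbitrary schemas, however they encode the log.
- In Section 5, assuming pseudorandom functions with small branching programs, we obtain the gap of one schema against $N^{1-\varepsilon}$. This matches the trivial upper bound $N$ up to the $\varepsilon$ in the exponent.

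## 2 Formal Framework

We first make the semantics of [7] explicit, and then discuss how a mined model is assessed.

### 2.1 Workflow Schemas

A *schema* $W$ is a directed graph on a set of activities, with an initial activity, a set of final activities, and integer functions $\mathtt{IN}$, $\mathtt{OUT}_{min}$ and $\mathtt{OUT}_{max}$. The initial activity has no incoming arcs and $\mathtt{IN}=0$, and all others have $\mathtt{IN}\ge1$. Final activities have no outgoing arcs and both $\mathtt{OUT}$ values zero, and all others have $\mathtt{OUT}_{min}\ge1$.

An *instance* is a connected subgraph that contains the initial activity and a final one, and in which each activity $a$ has at least $\mathtt{IN}(a)$ incoming arcs and between $\mathtt{OUT}_{min}(a)$ and $\mathtt{OUT}_{max}(a)$ outgoing arcs. A *trace* of $W$ is a topological sort of an instance, and we say that $W$ *accepts* it. A *disjunctive schema* $\mathcal W$ is a set of schemas. Its instances and traces are those of its members, and $|\mathcal W|$ is the number of members.

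A schema need not use every activity of the log. In [7], the thresholds of an activity may not exceed its degrees. Our constructions meet this requirement once we delete the activities that occur in no instance and lower $\mathtt{OUT}_{max}$ where needed. Neither step changes the instances.

**Lemma 1.** *Acceptance of a word by a schema can be decided in polynomial time. Moreover, fix a set of at most $\nu$ activities, where $\nu\ge16$. As $W$ ranges over all schemas, the set of accepted words over these activities takes at most $2^{2\nu^2}$ values.*

*Proof.* An accepted word has distinct letters, all in $W$, starts with the initial activity and contains a final one. Such a word is accepted exactly when some set of arcs pointing forward in it meets the degree bounds. Connectivity is automatic, since each later activity needs an arc from an earlier one. This is a bipartite flow problem with lower bounds.

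The answer depends only on the arcs among the given activities, on three flags per activity (present, initial, final), and on three thresholds per activity, which may be capped at $\nu$. The number of possibilities is at most $2^{\nu^2}2^{3\nu}(\nu+1)^{3\nu}\le2^{2\nu^2}$. □

### 2.2 The Quality of a Mined Model

A *log* $L$ is a set of $N$ traces over $n$ activities. The *completeness* of $\mathcal W$ is the fraction of $L$ that it accepts, and $\mathcal W$ is *$\sigma$-complete* if this fraction is at least $\sigma$. An instance is *spurious* if none of its topological sorts is in $L$. The *soundness* of [7] is the fraction of instances that are spurious, so zero is best. The journal version [8] uses instead the fraction of accepted traces that lie in $L$, now usually called *precision*. The following quantity speaks to both measures.

**Definition 1.** The *error* $\mathrm{err}(\mathcal W,L)$ is the number of sets of activities that are the activity set of some trace of $\mathcal W$ but of no trace of $L$. We call $\mathcal W$ *exact* for $L$ if its members are acyclic and its set of traces is $L$. The least size of an exact disjunctive schema is denoted by $\mathrm{opt}(L)$. □

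An exact $\mathcal W$ has soundness 0, completeness 1 and precision 1, and one chain per trace gives $\mathrm{opt}(L)\le N$. If the error is $e>0$, there are at least $e$ spurious instances and at least $e$ accepted traces outside the log. In particular, the soundness is positive and the precision is at most $N/e$.

A large error need not make the soundness *ratio* large, because its denominator can be inflated.

**Proposition 1.** *Suppose that all traces of $L$ have length at least 3, and share their first activity and their last activity. Let $\ell$ be the greatest length of a trace. Then some 1-complete disjunctive schema with two members has soundness at most $2^{\,n-\binom{\ell-2}{2}}$.*

*Proof.* In the first member, the initial activity starts any nonempty set of inner activities, each of which leads to the final one. This member accepts all of $L$ and has fewer than $2^n$ instances.

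The second member has all the forward arcs of a longest trace. Its final activity has $\mathtt{IN}=\ell-1$, and all other thresholds are as permissive as possible. Each of its instances contains all $\ell$ activities, and so is witnessed by that trace. Keeping the arcs at the initial and final activities, and choosing the others freely, gives $2^{\binom{\ell-2}{2}}$ instances. □

Thus, on logs with a long trace, a small positive soundness says nothing about a model. We state our results in terms of the error.

## 3 Computing with Local Constraints

Both of our hard families are built from the following device.

**Definition 2 (Layered Schema).** Let $A_1,\dots,A_r$ be disjoint sets of activities, called *layers*. A layer $A_i$ may have a *parent* $A_{p(i)}$ with $p(i)<i$, together with a relation $R_i\subseteq A_{p(i)}\times A_i$. The *layered schema* adds *separators* $g_0,\dots,g_r$, where $g_0$ is initial and $g_r$ is final.

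Its arcs are $g_{i-1}\to u\to g_i$ for $u\in A_i$, and the pairs in the relations $R_i$. Each separator other than $g_0$ has $\mathtt{IN}=1$, and each one other than $g_r$ activates exactly one arc. An activity of a layer has $\mathtt{IN}=2$ if the layer has a parent, and $\mathtt{IN}=1$ otherwise. It may activate any positive number of arcs. □

**Lemma 2.** *The traces of a layered schema are exactly the words $g_0u_1g_1\cdots u_rg_r$ such that $u_i\in A_i$ for all $i$, and $(u_{p(i)},u_i)\in R_i$ whenever $A_i$ has a parent.*

*Proof.* We show by induction that an instance has at most one activity in each layer. An activity of $A_i$ receives at most one arc from the parent layer. To reach its threshold it therefore needs the arc from $g_{i-1}$, and also an arc of $R_i$ if there is a parent. Since $g_{i-1}$ activates only one arc, the claim follows.

The instance contains $g_r$. If it contains $g_i$ with $i\ge1$, then it contains an arc $u_i\to g_i$, and hence also $g_{i-1}\to u_i$. So it contains the whole path $g_0u_1\cdots u_rg_r$, which is its only topological sort. Conversely, this path and the arcs $(u_{p(i)},u_i)$ form an instance. □

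A trace shows the activities of an instance but not its arcs, and the arcs can carry out a computation. Recall that a *branching program* is an acyclic graph with a start node and two sinks, *accept* and *reject*. Each inner node reads one input bit and has one successor for each value. The *size* is the number of inner nodes, and we take the start node to be one of them.

**Theorem 1.** *For all $b,S\ge1$ there is a map $\xi\mapsto w(\xi)$ from $\{0,1\}^b$ to words over $O(bS)$ activities, computable in time polynomial in $b$ and $S$, such that:*

1. *different inputs give words with different activity sets, and*
2. *for every branching program of size at most $S$ on $b$ bits, some acyclic schema has exactly the traces $w(\xi)$ for which the program accepts $\xi$.*

*Proof.* Take $S$ *slots* for each input bit. Place each inner node in its own slot, among those of the bit that it reads. Treat unused slots as nodes whose successors are both *reject*.

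For each bit $j$, form a layer $\{[j,0],[j,1]\}$ with no parent. For each slot $\tau$ of bit $j$, form a later layer $\{[\tau,0],[\tau,1]\}$. Its parent is the layer of $j$, and the relation says that the two values agree.

We modify the resulting layered schema at its end. After $g_r$, append a chain of activities $d_\tau$, one for each slot and one for *accept*, in a fixed order, followed by a new final activity $f$. Now $g_r$ is no longer final. It has arcs to the head of the chain and to $f$, and it activates both. Each $d_\tau$ activates its only arc, along the chain. Set $\mathtt{IN}(f)=2$ and $\mathtt{IN}(d_\tau)=2$, except that $\mathtt{IN}(d_{\rm start})=1$.

Finally, give $[\tau,\beta]$ an arc to $d_\tau$. Give it also an arc to $d_{\tau'}$, where $\tau'$ is the $\beta$-successor of $\tau$, unless $\tau'$ is *reject*. Set $\mathtt{OUT}_{max}([\tau,\beta])=2$.

Let $w(\xi)$ be the word of Lemma 2 with all values taken from $\xi$, followed by the chain and $f$. It does not depend on the program, and it satisfies item 1.

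Every instance contains $f$, hence $g_r$, and hence the whole chain. The proof of Lemma 2 still applies to the layers. So an instance contains a spanning path $w(\xi)$ for some $\xi$, and has no other topological sort. Each slot uses one arc on this path and has at most one arc to spare. Thus $w(\xi)$ is a trace exactly when the spare arcs can serve every $d_\tau$ other than $d_{\rm start}$.

If the program accepts $\xi$, let each node on the computation path serve its successor, and let each other slot $\tau$ serve $d_\tau$. Conversely, suppose all demands are served. Then $d_{\rm accept}$ is served by a node $\tau_1$ whose successor under $\xi$ is *accept*. If $\tau_1$ is not the start node, its spare arc is already used, so $d_{\tau_1}$ is served by a node $\tau_2$ whose successor under $\xi$ is $\tau_1$. Since the program is acyclic, repeating this argument leads back to the start node. So the program accepts $\xi$. □

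The last paragraph is the classical reduction from reachability to bipartite matching (see, e.g., [5]). The point of the theorem is that local constraints can perform it while the traces stay independent of the wiring of the program.

## 4 Approximating the Number of Clusters

Theorem 1 warns us that a schema may describe a cluster in very indirect ways. Our lower bound therefore makes no attempt to interpret a schema. It limits the information available to the schema when it reads a trace.

**Theorem 2.** *There is a constant $c>0$ such that the following holds for every fixed $\delta\in(0,1)$. Consider either of two settings:*

*(i) $G$ is any fixed positive integer, and the expected running time is polynomial in $s$;*

*(ii) $G=N^c$, and the expected running time is $s^{O(\log\log s)}$.*

*In each setting, a randomized reduction maps instances of size $s$ of an NP-hard problem to a log $L$ and an integer $M$, with these properties:*

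*(a) For a yes-instance, $L$ is the disjoint union of the trace sets of $M$ acyclic schemas, each with $N/M$ traces.*

*(b) For a no-instance, with probability $1-o(1)$, every $\mathcal W$ with $\mathrm{err}(\mathcal W,L)\le2^{n^{1-\delta}}$ has completeness at most $|\mathcal W|/(GM)$.*

The source problem and its symmetry come from Feige, Halldórsson, Kortsarz and Srinivasan [6]. Attaching random strings to the objects of a reduction, so that a short description must choose among them, is an idea used for circuit and program minimization by Ilango, Loff and Oliveira [11] and by Hirahara [10]. We combine it with the locality in Lemma 1, applied once to all activities and once to those of a few traces.

### 4.1 Building the Log

We use two published results.

- For some $\varepsilon_0>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least an $\varepsilon_0$ fraction of the edges monochromatic [6].
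- There is $\gamma<1$, depending only on $\varepsilon_0$, with the following property. If a two-prover game has at most 6 answers per prover and value at most $1-\varepsilon_0/2$, then its $k$-fold parallel repetition has value at most $\gamma^k$ [15].

**The game.** Take a 5-regular graph on $s$ vertices. Form a bipartite graph with two copies of each edge on the left and five copies of each vertex on the right, joined according to incidence. It is 10-regular, with $5s$ nodes on each side. A left label gives distinct colors to the two ends of an edge, and a right label is a color. An incidence is satisfied if its two labels agree on the vertex.

For a no-instance the value is at most $1-\varepsilon_0/2$. Indeed, once the two copy indices are fixed, the right labels form a coloring, and every monochromatic edge fails one of its two incidences.

Repeat this game $k$ times in parallel. We get a $D$-regular bipartite graph with sides $X,Y$, where
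$$|X|=|Y|=v=(5s)^k,\qquad D=10^k .$$
There are $R=6^k$ left labels and $3^k$ right labels. An edge $xy$ is satisfied by the labels $a,b$ if $b=\pi_{xy}(a)$, for a known map $\pi_{xy}$. For a no-instance, every labelling satisfies at most a $\gamma^k$ fraction of the edges.

For a yes-instance, permute the colors of a proper coloring independently in each coordinate. This gives $R$ labellings $f_1,\dots,f_R$ that satisfy all edges. For every $x\in X$, the values $f_1(x),\dots,f_R(x)$ are all the left labels, since the permutations of three colors act simply transitively on ordered pairs of distinct colors.

**Parameters.** In setting (i), put $t=1$ and $g=G$. In setting (ii), put $t=g=\lceil\log_2s\rceil$. Let $\theta=(2^{23}t^3g)^{-1}$, let $k$ be least with $\gamma^k\le\theta^5$, and set
$$\lambda=\lceil\theta v\rceil,\qquad \mu=\frac{\theta}{R+1},\qquad d=\lceil8\mu^{-2}\ln v\rceil .$$
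In both settings, $t,1/\theta,R,D$ and $d$ are at most polylogarithmic in $v$. We assume throughout that $s$ is large. In particular, $3\le\lambda\le2\theta v\le v$ and $2tvR\le2^{\lambda/4}$.

**Walks.** Identify each of $X$ and $Y$ with $\mathbb Z_v$, and draw $d$ independent uniform residues. With probability $1-o(1)$ they are distinct, and we call their set $H$. As in [3], Hoeffding's inequality shows that a given nontrivial character has average modulus greater than $\mu$ in the sense
$$\Big|\frac1d\sum_{h}\chi(h)\Big|>\mu$$
with probability at most $4e^{-d\mu^2/4}\le4/v^2$. So with probability $1-o(1)$ this happens for no nontrivial character $\chi$. We assume this in the analysis of no-instances.

A *walk* is a sequence $\omega=(x_1,y_1,\dots,x_t,y_t)$ in which each $e_j=x_jy_j$ is an edge of the game and $x_{j+1}-y_j\in H$ for $j<t$. The set $\Omega$ of walks has size $vD(dD)^{t-1}$. We need the usual estimate for expander walks (cf. [1]).

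**Lemma 3.** *Let $\varphi_1,\dots,\varphi_t$ map the edges of the game to $[0,R+1]$, each with mean at most $\beta$. Then the mean of $\prod_j\varphi_j(e_j)$ over $\Omega$ is at most $(\beta+\theta)^t$.*

*Proof.* The edges of a uniform walk form a Markov chain with uniform stationary distribution. Its operator $P$ averages a function over the edges at each $x$, applies the Cayley operator of $H$, and lifts the result from $Y$ back to the edges. All three steps preserve means and are contractions in $L^2$. The middle one has norm at most $\mu$ on functions of mean zero. Hence $\|P-J\|\le\mu$, where $J$ is the averaging operator.

Let $\Delta_j$ be multiplication by $\sqrt{\varphi_j}$. Then $\|\Delta_jP\Delta_{j+1}\|\le\beta+(R+1)\mu=\beta+\theta$. The required mean equals
$$\big\langle\sqrt{\varphi_1},\,(\Delta_1P\Delta_2)\cdots(\Delta_{t-1}P\Delta_t)\sqrt{\varphi_t}\big\rangle\le\beta(\beta+\theta)^{t-1}.\qquad\square$$

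**Traces.** Take layers $Z_1,\dots,Z_{2t}$ that are copies of $X,Y,X,Y,\dots$ in turn, and call their elements *selectors*. We regard a walk as a choice of one selector from each of these layers. After them, take a *code layer* $\{[p,i,0],[p,i,1]\}$ for each $p\le2t$ and $i\le\lambda$, and add the separators.

There are $4t\lambda+2t(\lambda+1)+1\le7t\lambda$ activities other than selectors, so $v\le n\le9tv$. For a walk $\omega$ and strings $u_1,\dots,u_{2t}\in\{0,1\}^\lambda$, let $w(\omega,u)$ be the word of the form in Lemma 2 that chooses the selectors of $\omega$ and the bits of $u$. We call these words *well formed*. A well-formed word is determined by its activity set.

An *entry* is a pair $(z,a)$ of a selector and one of its labels. Give each entry an independent uniform *code* $C(z,a)\in\{0,1\}^\lambda$. For each walk $\omega$ and each tuple $(a_1,\dots,a_t)$ of left labels, put into $L$ the word $w(\omega,u)$ with
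$$u_{2j-1}=C(x_j,a_j),\qquad u_{2j}=C\big(y_j,\pi_{x_jy_j}(a_j)\big).$$

The reduction resamples until the residues are distinct and the codes of each selector are distinct. This conditions on an event of probability $1-o(1)$, so we may bound failure probabilities for the unconditioned choices. With $M=R^t$, we have $N=M|\Omega|$.

### 4.2 Bounding What a Schema Can Cover

Call a schema *narrow* if it accepts at most $2^{\lambda/2}$ well-formed words. Given a schema $W$, a walk $\omega$ *reveals* the entry $(z,a)$ if $z$ is the $p$-th selector of $\omega$ for some $p$, and $W$ accepts some $w(\omega,u)$ with $u_p=C(z,a)$.

**Lemma 4.** *With probability $1-o(1)$ over the codes, the following holds for every narrow schema and every set $Z$ of selectors. The walks contained in $Z$ together reveal at most $16(|Z|+7t\lambda)^2/\lambda$ entries.*

*Proof.* Fix the size of $Z$, and put $\nu=|Z|+7t\lambda$. There are at most $(2tv)^{|Z|}\le2^{\nu^2}$ choices of $Z$. Let $\mathcal A$ be the set of accepted well-formed words whose walks lie in $Z$. By Lemma 1, there are at most $2^{3\nu^2}$ possibilities for $\mathcal A$. The list of possibilities does not depend on the codes.

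Fix one of them with $|\mathcal A|\le2^{\lambda/2}$. An entry is revealed exactly when its code falls in a set of at most $2^{\lambda/2}$ strings determined by $\mathcal A$. These events are independent, each has probability at most $2^{-\lambda/2}$, and there are at most $2tvR\le2^{\lambda/4}$ entries. So the probability that at least $q$ entries are revealed is at most $2^{-q\lambda/4}$.

For $q=\lceil16\nu^2/\lambda\rceil$ this is at most $2^{-4\nu^2}$. The total failure probability is therefore at most $\sum_{\nu\ge7t\lambda}2^{-\nu^2}=o(1)$. □

**Lemma 5.** *For a no-instance, if the conclusion of Lemma 4 holds, then every narrow schema accepts at most $g^{-t}|\Omega|$ traces of $L$.*

*Proof.* Fix a narrow schema, and put $B=1296t^2$.

*Few edges are usable.* Let $U$ be the set of entries revealed by any walk. Lemma 4, applied to all selectors, gives
$$|U|\le16(9tv)^2/\lambda\le Bv/\theta .$$
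Call an edge $xy$ *live at position $j$* if, for some $a$, both $(x,a)$ and $(y,\pi_{xy}(a))$ are in $U$. Here $x$ and $y$ are taken in $Z_{2j-1}$ and $Z_{2j}$.

Call a selector *heavy* if it has more than $\theta^{-2}$ entries in $U$. At most $B\theta v$ selectors are heavy. By regularity, they touch at most a $B\theta$ fraction of the edges at any position.

Label each other selector by one of its entries in $U$, chosen at random, or arbitrarily if it has none. A live edge with no heavy end is then satisfied with probability at least $\theta^4$. Such edges therefore form at most a $\theta^{-4}\gamma^k\le\theta$ fraction. So at each position, at most a $(B+1)\theta$ fraction of the edges are live.

*No walk reveals much, outside a small common set.* Choose $\lambda$ walks one after another, each revealing as many new entries as possible. Let $U_0$ be the set of entries that they reveal. These walks contain at most $2t\lambda$ selectors, so Lemma 4 gives
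$$|U_0|\le16(9t\lambda)^2/\lambda=B\lambda\le2B\theta v .$$
Every walk reveals at most $B$ entries outside $U_0$. Otherwise each of the $\lambda$ choices would have added more than $B$ entries.

*Counting.* Let $n_j(x)$ be the number of entries in $U_0$ of the copy of $x$ in $Z_{2j-1}$. Define $\varphi_j(xy)=1+n_j(x)$ if $xy$ is live at position $j$, and $\varphi_j(xy)=0$ otherwise. Then $0\le\varphi_j\le R+1$, and the mean of $\varphi_j$ is at most
$$(B+1)\theta+|U_0|/v\le(3B+1)\theta .$$

Fix a walk $\omega$, and let $r_j$ be the number of entries of $x_j$ that it reveals outside $U_0$. Thus $\sum_jr_j\le B$. Suppose the schema accepts the log trace given by $\omega$ and $(a_1,\dots,a_t)$. Then each $e_j$ is live at position $j$, and $\omega$ reveals each $(x_j,a_j)$. So $a_j$ has at most
$$n_j(x_j)+r_j\le(1+n_j(x_j))(1+r_j)$$
possible values. By the inequality of arithmetic and geometric means, the number of accepted log traces on $\omega$ is at most
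$$\prod_j(1+r_j)\prod_j\varphi_j(e_j)\le(1+B/t)^t\prod_j\varphi_j(e_j).$$
Summing over $\omega$ and using Lemma 3, the number of accepted log traces is at most
$$|\Omega|\big((1+B/t)(3B+2)\theta\big)^t\le|\Omega|\,(1297\cdot3890\,t^3\theta)^t\le|\Omega|\,g^{-t}.\qquad\square$$

*Proof of Theorem 2.* For (a), take $h\in\{1,\dots,R\}^t$ and build a layered schema $W_h$ as follows. The parent of $Z_{p+1}$ is $Z_p$. The relation is the edge set of the game for odd $p$, and $\{(y,x):x-y\in H\}$ for even $p$. The parent of the code layer $(p,i)$ is $Z_p$. Its relation joins $z$ to $[p,i,\beta]$, where $\beta$ is bit $i$ of $C(z,f_{h_j}(z))$ and $j=\lceil p/2\rceil$.

By Lemma 2, $W_h$ has exactly one trace for each walk. This trace is in $L$, because every $f_{h_j}$ satisfies all edges. For a fixed walk, the $M$ choices of $h$ give each tuple of left labels exactly once. This proves (a).

For (b), a schema that is not narrow has error greater than $2^{\lambda/2}-N$. We have $\lambda\ge n/\mathrm{polylog}(n)$, and we check below that $N=n^{O(1)}$. So this error exceeds $2^{n^{1-\delta}}$ for large $s$. Hence every member of a $\mathcal W$ as in (b) is narrow. By Lemma 5, its completeness is at most $|\mathcal W|\,g^{-t}|\Omega|/N=|\mathcal W|/(g^tM)$.

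In setting (i), $k$ and $M$ are constants, $N=vDR$ is polynomial in $s$ and linear in $v$, and $g^t=G$.

In setting (ii), $k=\Theta(\log t)$, so $v=t^{\Theta(t)}$ and $N\le v(RDd)^t=t^{O(t)}$. Hence $N=n^{O(1)}$, and $g^t=t^t\ge N^c$ for an absolute constant $c>0$. The log can be written in time $t^{O(t)}=s^{O(\log\log s)}$. □

**Corollary 1.** *Fix $\sigma\in(0,1]$ and $\delta\in(0,1)$. Suppose that a randomized polynomial-time algorithm, on every log $L$, returns with probability at least $2/3$ a $\sigma$-complete $\mathcal W$ such that*
$$\mathrm{err}(\mathcal W,L)\le2^{n^{1-\delta}}\quad\text{and}\quad|\mathcal W|\le\rho\cdot\mathrm{opt}(L).$$
*If $\rho$ is a constant, then $\mathrm{NP}\subseteq\mathrm{BPP}$. If $\rho=N^{c/2}$, then $\mathrm{NP}\subseteq\mathrm{BPTIME}(s^{O(\log\log s)})$.*

*Proof.* Apply Theorem 2 with $\sigma G>\rho$. A successful output has at most $\rho M$ members for a yes-instance. For a no-instance it has at least $\sigma GM>\rho M$ members, except with probability $o(1)$. □

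Theorem 2 also applies directly to the problems of [7], since soundness 0 implies error 0. Take the bound $m=M$ on the number of schemas, and $\sigma=1$. The least soundness is zero for a yes-instance and, with high probability, positive for a no-instance. So its value cannot be approximated within any factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The same holds for $m=1$ and the constant $\sigma=1/M$, taking $G=2$. Under the semantics of Section 2, the polynomial case $m=1$ stated in Theorem 1 of [7] therefore cannot hold for all $\sigma$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 5 Mining the Complete Log of a Single Schema

We now consider the most favorable input for a miner: a noise-free log that lists every trace of one acyclic schema. Under a cryptographic assumption, we determine the exponent of the number of clusters that an efficient miner may need.

**Assumption PRF.** There is a family of functions $f_K:\{0,1\}^\kappa\to\{0,1\}$, with polynomial-time key generation and evaluation, such that:

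1. each $f_K$ has a branching program of size at most $\kappa^{c_0}$, for a fixed integer $c_0$, and
2. no randomized polynomial-time oracle algorithm distinguishes $f_K$, for a random key $K$, from a random function with non-negligible advantage.

By Barrington's theorem [4], any pseudorandom function family in $\mathrm{NC}^1$ will do. Naor and Reingold [13] construct such families from the decisional Diffie–Hellman assumption, and also from the hardness of factoring Blum integers.

**Theorem 3.** *Suppose Assumption PRF holds, and fix $\varepsilon\in(0,1)$. For large $\kappa$, one can sample in time polynomial in $\kappa$ a log $L$ with $\mathrm{opt}(L)=1$ and $\kappa\le n=O(\kappa^{c_0+2})$. The log lies in an explicit set $\mathcal U$ of $2^\kappa N$ words that depends only on $\kappa$.*

*For every randomized polynomial-time algorithm, the following holds except with negligible probability. If its output $\mathcal W$ on $L$ has at most $N^{1-\varepsilon}$ members, then*
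$$\mathrm{completeness}(\mathcal W)\le\mathrm{density}(\mathcal W)+N^{-\varepsilon/4},$$
*where the density is the fraction of $\mathcal U$ that $\mathcal W$ accepts. In particular, such a $\mathcal W$ has completeness below $2N^{-\varepsilon/4}$ or error at least $2^\kappa$.*

Thus the mined model accepts a trace of the log hardly more often than a random word of the same shape. Given Theorem 1, the proof follows the standard route from pseudorandomness to hardness of learning and minimization [2, 12, 16].

*Proof.* Let $h=\lceil c_1\log_2\kappa\rceil$ and $N=2^h$, for a constant $c_1$ chosen below. For $x\in\{0,1\}^h$, put
$$y(x)=\big(f_K(x,1),\dots,f_K(x,\kappa)\big),$$
where the pairs $(x,i)$ are encoded injectively in $\kappa$ bits.

A branching program on the input $(x,y)$ can test whether $y=y(x)$, by evaluating each $f_K(x,i)$ in turn and comparing it with $y_i$. Its size is at most $S=\kappa(\kappa^{c_0}+2)$. Apply Theorem 1 with $b=h+\kappa\le2\kappa$, and set
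$$\mathcal U=\{w(x,y):x\in\{0,1\}^h,\ y\in\{0,1\}^\kappa\},\qquad L=\{w(x,y(x)):x\in\{0,1\}^h\}.$$
Then $\mathrm{opt}(L)=1$ and $n=O(\kappa^{c_0+2})$. Choose $c_1$ so that $2n^2+1\le N^{\varepsilon/4}$ for large $\kappa$, and put $\eta=N^{-\varepsilon/4}$.

First replace $f_K$ by a truly random function. For a fixed $\mathcal W$, the completeness is then an average of $N$ independent indicators, and its mean is the density. By Hoeffding's inequality, it exceeds the density by $\eta/3$ or more with probability at most $\exp(-\tfrac29N^{1-\varepsilon/2})$.

By Lemma 1, unions of at most $N^{1-\varepsilon}$ schemas define at most $2^{N^{1-3\varepsilon/4}}$ subsets of $\mathcal U$. So, except with negligible probability, *every* such union has completeness less than its density plus $\eta/3$.

Given a mining algorithm, we build a distinguisher. It makes $\kappa N$ oracle queries to construct $L$, which is possible because the map $w$ does not depend on the key. It runs the algorithm to obtain $\mathcal W$, computes the completeness by Lemma 1, and estimates the density from $N$ uniform words of $\mathcal U$. The estimate is within $\eta/3$ except with negligible probability. The distinguisher accepts if $|\mathcal W|\le N^{1-\varepsilon}$ and the completeness exceeds the estimate by more than $2\eta/3$.

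With a random oracle, it accepts with negligible probability. With the oracle $f_K$, it accepts whenever the output violates the inequality of the theorem and the estimate is accurate. By Assumption PRF, such a violation has negligible probability.

Finally, if the completeness is at least $2\eta$, then the density is at least $\eta$. The words of $\mathcal U$ have distinct activity sets, so the error is at least $\eta2^\kappa N-N\ge2^\kappa$ for large $\kappa$. □

The exponent is optimal, since $N$ schemas always suffice. The theorem applies to any polynomial-time version of the algorithm of [7], whatever features and clustering method it uses. The same proof also covers any other output notation in which a model takes at most $N^{1-\varepsilon}$ bits and acceptance can be decided in polynomial time.

## 6 Conclusions

We have shown that the greedy approach of [7] cannot be replaced by an efficient method with a good worst-case guarantee. Constant factors are excluded unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and some polynomial factor is excluded under a slightly stronger assumption. Under Assumption PRF, no fixed power of $N$ can be saved over one cluster per trace, even when a single schema generated the whole log. In each case, allowing an incomplete model with exponentially many errors does not help.

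Two questions remain open. First, we obtain the factor $N^{1-\varepsilon}$ only from a cryptographic assumption, and we do not know whether it follows from $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Second, the schemas that generate our logs use threshold joins, which wait for two out of many predecessors. These belong to the model of [7], but are absent from block-structured notations. It would be interesting to know whether logs generated by block-structured models allow better guarantees.
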